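# Asynchronous Federated Learning with Local Privacy and Byzantine Clients: Near-Optimal Iteration and Message Complexity under Adversarial Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—An asynchronous server proceeds once all but a fraction $\beta$ of its $M$ clients have answered. We determine what this costs when every client is $\epsilon$-locally private, $\epsilon\le1$, and a fraction $\alpha$ of the clients is Byzantine. Delays of up to $\varkappa$ iterations are chosen by an adversary that reads all messages, but not the clients' i.i.d. records. For smooth Lipschitz nonconvex losses in dimension $d\ge1/\Upsilon$, the worst-case number of iterations needed to reach $\|\nabla F\|^2\le\Upsilon$ is
$$\min\Big\{\frac{\varkappa}{\Upsilon},\ \frac1\Upsilon+\frac{\beta^2}{\epsilon^2\Upsilon^2}\Big\}$$
up to factors polylogarithmic in $M$. This holds for $\beta\le1/2$, $\Upsilon\le1/\mathrm{polylog}\,M$ and, up to such factors, $M\ge d/(\epsilon^2\Upsilon^4)$ and $\alpha\le\epsilon\sqrt\Upsilon$. The last condition is necessary. The lower bound covers all fully interactive protocols, with messages of any length. The upper bound uses one-bit replies, although its Byzantine filter uses exhaustive search. Under analogous conditions, we also determine the message complexity of smooth convex learning with unbounded delays.

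**Index Terms**—Asynchronous federated learning, local differential privacy, Byzantine robustness, iteration complexity, lower bounds.

## I. Introduction

Federated systems are expected to protect client data, withstand malicious clients, communicate little, and make progress without waiting for stragglers. Ma, Yang and Jiao [1] combine these requirements in their BAFDP algorithm and ask how privacy, robustness, communication and accuracy trade against one another. They give an iteration bound of $O(1/\Upsilon^2)$ for squared gradient norm $\Upsilon$, whereas gradient descent needs only $O(1/\Upsilon)$ steps. They give no lower bound, so it is unclear whether any of the requirements forces the slower rate.

We show that asynchrony and privacy together force it. A private reply has nearly the same distribution for every record. A scheduler can therefore cancel the signal in a batch of replies by delaying only a few of them. It cannot hold more than $\beta M$ replies at once, but it regains this capacity whenever it releases them. In effect, $b$ replies per client buy only about $\epsilon\sqrt b/\beta$ rounds of adaptivity, and nonconvex learning needs about $1/\Upsilon$ such rounds.

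Our contributions concern smooth Lipschitz losses, i.i.d. records, $\epsilon\le1$, and a scheduler that reads messages but not records. We suppress polylogarithmic factors in $M$ here.

- **A lower bound for all protocols.** For $d\ge1/\Upsilon$, small $\Upsilon$ and at most $M$ replies per client, a protocol needs either $\varkappa/\Upsilon$ iterations or $\beta^2/(\epsilon^2\Upsilon^2)$ replies per client. This requires no Byzantine clients and also holds for $(\epsilon,\delta)$-privacy with $\delta\ll\epsilon/M$. Clients need not use gradients or compose separately private messages.
- **A matching protocol.** For $\beta\le1/2$ and $M\ge d/(\epsilon^2\Upsilon^4)$, each alternative is attained with pure privacy and one-bit replies. The protocol tolerates a Byzantine fraction of order $\epsilon\sqrt\Upsilon$, which is optimal.
- **The four-way trade-off.** With unbounded delays and in the same parameter range, the best squared gradient norm is $\alpha^2/\epsilon^2+\beta/(\epsilon\sqrt b)$. For convex losses, the best excess risk is $(\alpha+\beta/\sqrt b)/\epsilon$.

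The exponent of $\Upsilon$ agrees with [1]. However, the bound there concerns a Lagrangian and a per-iteration privacy constraint, so we make no claim about the optimality of BAFDP itself.

Section II reviews related work, and Section III defines the model. Section IV gives the protocol and the theorems, and Section V concludes. The appendices contain the proofs.

## II. Related Work

### A. Differential Privacy and Byzantine Robustness

Synchronous private and robust learning is analyzed in [2], [3] and, with a trusted server, in [4]. Salgia *et al.* [5] study accuracy, communication and privacy for convex losses. Cheu, Smith and Ullman [6] showed that Byzantine clients cause error of order $\alpha/\epsilon$ in non-interactive local protocols; see also [7]. Theorem 2(c) is a direct interactive adaptation of their attack. Sun, Imola and He [8] consider dropout attacks on locally private histograms.

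### B. Asynchronous Learning

Non-private asynchronous SGD has guarantees that do not depend on the maximum delay [9], [10], and Otsuka *et al.* [11] add Byzantine robustness. Del Pozzo *et al.* [12] use cryptography to obtain private aggregation in asynchronous networks. We know of no earlier matching bounds for locally private learning under adversarial delays. The closest analogue of our factor $1/\sqrt b$ is the bias caused by aborts in multi-round coin flipping [13].

### C. Lower Bounds for Private Optimization

The lower bounds of [14], [15] assume oracle access to the loss. Dagan and Feldman [16] treat arbitrary one-round local protocols. They leave multiple rounds open, and note that fully interactive protocols can be stronger than statistical query algorithms; see also [17]. Our hard instance combines a chain function in the style of Carmon *et al.* [18] with the Fourier argument used for statistical queries [19]. The auxiliary Lemma 2 is a conversion to pure privacy in the spirit of [20], and we claim no novelty for it.

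### D. Algorithmic Tools

Random projections and one-bit private reports come from [21], [22]. Filtering clients by their whole history appears in [23], [24]. Tracking gradients through their differences is the SPIDER method [25], used privately in [26]. The additional difficulty here is to keep these estimates accurate when the scheduler selects replies by their content.

## III. Problem Formulation

There is one server and there are $M\ge3$ clients. Client $i$ holds a record $x_i$, and the records are i.i.d. from an unknown distribution $P$. The loss $f:\mathbb R^d\times\mathcal X\to\mathbb R$ is public, and $F(w)=\mathbb E_{x\sim P}f(w;x)$. Throughout, $\epsilon,\Upsilon\in(0,1]$ and $\ell=\ln M$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** For every $x$, the gradient $\nabla f(\cdot;x)$ has norm at most $1$ and is $1$-Lipschitz.

In the *nonconvex task*, $F(0)-\inf F\le1$, and the server must output $w$ with $\|\nabla F(w)\|^2\le\Upsilon$. In the *convex task*, each $f(\cdot;x)$ is convex, and the server must output a point of the unit ball whose risk is within $\Upsilon$ of the minimum over that ball.

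### A. Asynchronous Protocols

Let $1\le S\le M$, $Q=M-S$ and $\beta=Q/M$. A protocol runs for $T$ iterations. In each iteration:

1. The server sends requests to any clients that have no pending request.
2. Each of these clients computes a reply.
3. The adversary delivers some of the pending replies, leaving at most $Q$ pending.

Thus a server that keeps every client busy receives at least $S$ replies per iteration, as in [1]. Each reply must arrive within $\varkappa\in\{1,2,\dots,\infty\}$ iterations, counting the iteration of its request. Each client receives at most $b\ge1$ requests. Requests are arbitrary, and replies are finite bit strings of any length.

The adversary knows $P$ and the protocol, and it reads every message, including undelivered ones. It does not see the records, the clients' private coins, or future coins. Before the execution it selects at most $B=\alpha M$ Byzantine clients, whose replies it controls. The other clients are *normal*. A protocol *solves* a task if it succeeds with probability at least $2/3$ for every admissible $P$ and every adversary.

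### B. Differential Privacy

A client's history $h$ is its sequence of requests and replies. Its rule $R(y\mid h,q,x)$ is the probability of reply $y$ to request $q$. We write $R(h\mid x)$ for the product of these probabilities along $h$, and $R(h\mid P)=\mathbb E_PR(h\mid x)$. Different clients may use different rules.

**Definition 1.** A rule is $(\epsilon,\delta)$-private if $\mathbb P_x(E)\le e^\epsilon\mathbb P_{x'}(E)+\delta$ for all records $x,x'$, all adaptive strategies issuing at most $b$ requests, and all sets $E$ of final histories. A protocol is $(\epsilon,\delta)$-private if all its rules are.

The probability of an execution depends on the records only through the product $\prod_iR_i(h_i\mid x_i)$ over normal clients. Given the execution so far, their records are therefore independent, with posteriors
$$R_i(h_i\mid x)\,P(dx)/R_i(h_i\mid P).\tag{1}$$

## IV. Method

### A. A Randomizer with Additive Likelihood

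A client's past replies are correlated with its record. By delaying clients according to those replies, the scheduler can change the population that the server hears from. The following rule cancels this effect.

Let $D=d+1$, $\Lambda=20\ell$ and $\gamma=\epsilon/(12\sqrt{\Lambda b})$. A request consists of a query $\varphi:\mathcal X\to\mathbb R^d$ with $\|\varphi\|\le1$ and a uniformly random $u\in\{\pm1\}^D$. Put $\Phi=(\varphi,1)$. The client stores a number $L$, initially $1$, and proceeds as follows.

1. Compute $z=\gamma\langle u,\Phi(x)\rangle$. If $|L-1|+|z|>\epsilon/3$, *abstain* by setting $z=0$.
2. Reply $y\in\{\pm1\}$ with probability $(L+yz)/(2L)$.
3. Replace $L$ by $L+yz$.

**Proposition 1.** A history $h$ with $r$ replies satisfies $R(h\mid x)=2^{-r}L(h,x)$ and $|L(h,x)-1|\le\epsilon/3$. The rule is $(\epsilon,0)$-private.

*Proof:* The product of the reply probabilities telescopes, and abstention keeps $L$ in the stated range. Privacy follows from $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$. ∎

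Given $x$, the mean reply is $z/L$. The factor $1/L$ cancels the factor $L$ in the posterior (1).

### B. The Algorithm

The server answers adaptively chosen queries $\varphi_1,\dots,\varphi_n$ in $n$ stages. Set
$$N=\lfloor bM/(8n)\rfloor,\qquad m=nD,\qquad\theta=4\sqrt{\Lambda b}.$$
Request $j$ has stage $t(j)$, direction $u_j$ and reply $y_j$. Let $\mathcal V$ be the set of tuples $v=(v_1,\dots,v_n)$ of vectors in the unit ball of $\mathbb R^D$. For a set $\mathcal J$ of replies, define
$$\langle\mathcal J,v\rangle=\sum_{j\in\mathcal J}y_j\langle u_j,v_{t(j)}\rangle,\qquad
\|\mathcal J\|=\max_{v\in\mathcal V}\langle\mathcal J,v\rangle=\sum_t\Big\|\sum_{j\in\mathcal J:\,t(j)=t}y_ju_j\Big\|.$$
A client is *eligible* if it has not been expelled, has no pending request, and has received fewer than $b$ requests.

**Algorithm 1** (stage $k$).

*Step 1.* Issue $N$ requests with query $\varphi_k$, in each iteration sending as many as possible to eligible clients.

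*Step 2.* While there are $v\in\mathcal V$ and $2m$ unexpelled clients whose sets $\mathcal J_i$ of delivered replies all satisfy $\langle\mathcal J_i,v\rangle\ge\theta$, expel those $2m$ clients. Abort if more than $M/4$ clients have been expelled in total. Then *accept*, permanently, all delivered replies of unexpelled clients.

*Step 3.* For every $t\le k$, recompute
$$U_t^k=\frac1{\gamma N}\sum_{j\text{ accepted},\ t(j)=t}y_ju_j=(U',U'')\in\mathbb R^d\times\mathbb R,\qquad
\hat\varphi_t^k=\frac{U'}{\max\{U'',3/4\}}.$$

Step 3 lets late replies correct earlier estimates, so the error caused by delays does not accumulate.

The optimizer starts at $w=0$ and works in epochs, with an integer parameter $p$. An epoch begins with $p$ stages that query $\nabla f(w;\cdot)$, and it continues with *moves*. Before a move, let $g$ be $1/p$ times the sum of the latest estimates of all previous stages of the epoch. Let $\hat v=-g/\|g\|$, or any unit vector if $g=0$. The server moves from $w$ to $w'$ and runs one stage with query $p(\nabla f(w';\cdot)-\nabla f(w;\cdot))$.

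- **Nonconvex task.** Take $p=\lceil40/\sqrt\Upsilon\rceil$ and $w'=w+\hat v/p$. Run $p$ epochs of $p$ moves. Output the starting point of a uniformly random move.
- **Convex task.** Take $p=\lceil8/\Upsilon\rceil$ and the Frank–Wolfe move $w'=w+(\hat v-w)/(2p)$. Run one epoch of $\lceil2p\ln p\rceil$ moves. Output the last point.

In both cases $\|w'-w\|\le1/p$, so every query has norm at most $1$.

### C. Convergence Analysis

**Theorem 1** (Upper Bounds). Suppose that Assumption 1 holds, $S\ge M/2$, and $M\ge Cd\ell^6/(\epsilon^2\Upsilon^4)$. There are $(\epsilon,0)$-private protocols with one-bit replies and the following guarantees.

(a) If $\alpha\le\epsilon\sqrt\Upsilon/(C\ell)$, the nonconvex task is solved for every $\varkappa\le\infty$ with
$$b\le1+\frac{C\ell^2\beta^2}{\epsilon^2\Upsilon^2},\qquad T\le b+\frac C\Upsilon.$$
For known finite $\varkappa$, it is also solved with $b=1$ and $T\le C\varkappa/\Upsilon$.

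(b) If $\alpha\le\epsilon\Upsilon/(C\ell^2)$, the convex task is solved for every $\varkappa\le\infty$ with $b\le1+C\ell^4\beta^2/(\epsilon^2\Upsilon^2)$.

**Theorem 2** (Lower Bounds). Let $\delta\le c\epsilon/M$. In each part, there is a loss satisfying Assumption 1 for which every $(\epsilon,\delta)$-private protocol that solves the task obeys the stated bound.

(a) For the nonconvex task with $d\ge1/\Upsilon$ and $b\le M$, even when $B=0$,
$$1+\min\Big\{T,\ \frac T\varkappa+\frac{\epsilon\sqrt b}\beta\Big\}\ge\frac c{\Upsilon\ell^5}.\tag{2}$$
Here $1/\beta=\infty$ if $\beta=0$.

(b) For the convex task with $\varkappa=\infty$, even when $B=0$, we have $\Upsilon\ge c\min\{1,\beta/(\epsilon\sqrt b)\}$.

(c) Even without delays, $\Upsilon\ge c\min\{1,\alpha^2/\epsilon^2\}$ for the nonconvex task, and $\Upsilon\ge c\min\{1,\alpha/\epsilon\}$ for the convex task.

**Corollary 1** (Iteration Complexity). Assume the hypotheses of Theorem 1(a), $d\ge1/\Upsilon$, $\delta\le c\epsilon/M$, and $\Upsilon\le c/(2\ell^5)$. Up to factors $O(\ell^{10})$, the optimal worst-case number of iterations for the nonconvex task is
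$$T(\Upsilon)=\min\Big\{\frac\varkappa\Upsilon,\ \frac1\Upsilon+\frac{\beta^2}{\epsilon^2\Upsilon^2}\Big\}.$$
For $\varkappa=\infty$, the optimal number of replies per client is $1+\beta^2/(\epsilon^2\Upsilon^2)$, up to the same factors.

*Proof:* Theorem 1(a) gives the upper bounds. Both claimed values are at most $M$, so for the lower bounds we may assume $T\le M$ or $b\le M$, respectively. By (2), both terms of its minimum are at least $X=c/(2\Upsilon\ell^5)$. Hence $T\ge X$, and either $T\ge\varkappa X/2$ or $b\ge\beta^2X^2/(4\epsilon^2)$. For the iteration bound, use that we may take $b\le T$. ∎

The theorems are proved in four steps. Appendix A bounds the query errors of Algorithm 1, and Appendix B deduces Theorem 1. Appendices C and D give the tools and the hard instance for the lower bounds. Appendix E constructs the adversaries and proves Theorem 2.

Corollary 1 shows the role of each parameter. With $S=M$, about $1/\Upsilon$ iterations and one bit per client suffice. With a constant fraction of stragglers and unbounded delays, about $1/(\epsilon\Upsilon)^2$ replies per client are needed, however long those replies are. Proceeding asynchronously improves on waiting only when $\varkappa$ exceeds about $1+\beta^2/(\epsilon^2\Upsilon)$. Byzantine clients limit the attainable accuracy, but below their threshold they cost at most logarithmic factors.

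## V. Conclusion

For large federations with smooth losses and a scheduler that reads messages, we have matched upper and lower bounds on the cost of asynchronous private learning, up to logarithmic factors. In this model, the quadratic dependence on $1/\Upsilon$ comes from combining privacy with adversarial delays.

Several questions remain. We have not optimized the required number of clients, and we do not know a polynomial-time implementation of Step 2. Nonsmooth losses, heterogeneous clients, the range $S\ll M$, and schedulers that cannot read messages are left for future work.

## Appendix A. Accuracy of the Queries

**Lemma 1.** Suppose that $S\ge M/2$, $B\le M/8$ and $8n,b,d\le M$. For a suitable absolute constant $C_1$, put
$$\zeta=\sqrt{\frac{nd}M}+\frac{n^2d\sqrt b}M,\qquad
\xi=\frac{C_1\ell}\epsilon(\alpha+\zeta),\qquad
s=\frac{C_1\ell}\epsilon\Big(\frac{n\beta}{\sqrt b}+\zeta\Big).$$
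Algorithm 1 uses at most $b+n$ iterations. With probability at least $0.97$, it does not abort and there are $\xi_t\ge0$ with $\sum_t\xi_t\le n\xi$ such that
$$\sum_{t\in I}\|\hat\varphi_t^k-\mathbb E_P\varphi_t\|\le s+\sum_{t\in I}\xi_t\qquad\text{for all }k\le n,\ I\subseteq\{1,\dots,k\}.\tag{3}$$
If no reply is pending whenever Step 2 runs, then $\beta$ may be replaced by $0$ in $s$.

*Proof:* At the start of an iteration, at most $M/2$ clients are pending, at most $M/4$ are expelled, and at most $nN/b\le M/8$ have received $b$ requests. So at least $M/8$ are eligible, and a stage lasts at most $\lceil8N/M\rceil\le b/n+1$ iterations.

We expose the directions and normal replies one request at a time. By Proposition 1, the execution has density at most $(4/3)^r$ with respect to the execution in which $r$ specified normal clients reply with fair coins. In the latter execution, each $y_ju_j$ from those clients is uniform on the cube, given the past and the records. We establish three events, each of probability at least $0.99$.

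*Event 1: every set $\mathcal J$, whatever its replies, satisfies $\|\mathcal J\|\le4\sqrt\Lambda(|\mathcal J|+m)$.*

A product of $1/2$-nets for $\mathcal V$ has at most $5^m$ points, and $\|\mathcal J\|$ is at most twice the maximum of $\langle\mathcal J,v\rangle$ over it. Fix a net point, a set of $r$ requests, and their signs. By Hoeffding's inequality, the sum exceeds $2\sqrt\Lambda(r+m)$ with probability at most $e^{-2\Lambda(r+m)}$. There are at most $(2nN)^r\le M^{2r}$ signed sets of size $r$, so a union bound applies.

*Event 2: for every $v\in\mathcal V$, fewer than $m$ normal clients have an initial segment $\mathcal J$ of their replies with $\langle\mathcal J,v\rangle\ge\theta$.*

Round each $v_t$ to a net of radius $1/(b\sqrt D)$. This changes a client's sum by at most $1\le\theta/2$, and leaves at most $(3b\sqrt D)^m$ choices of $v$. Fix one choice and $m$ normal clients, and let these clients reply with fair coins. Add their terms, stopping each client when its own sum reaches $\theta/2$.

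The total is a martingale with at most $bm$ nonzero terms, each conditionally sub-Gaussian with variance proxy $1$. It reaches $m\theta/2$ with probability at most $e^{-m\theta^2/(8b)}=e^{-2m\Lambda}$. This absorbs the factor $(4/3)^mM^m(3b\sqrt D)^m$.

*Event 3: the normal replies concentrate.*

For a normal request $j$ made at history $h$, let $\bar L_j=\mathbb E_PL(h,x)\in[2/3,4/3]$. Write $\bar\Phi_t=(\mathbb E_P\varphi_t,1)$. The event is
$$\sum_t\Big\|\sum_{j\text{ normal},\,t(j)=t}\big(y_ju_j-\gamma\bar\Phi_t/\bar L_j\big)\Big\|\le200\,n\sqrt{ND}.\tag{4}$$

A client's first abstention requires $|L-1|>\epsilon/6$ or $|z|>\epsilon/6$. Under fair coins, the increments $\gamma\langle yu,\Phi(x)\rangle$ are conditionally sub-Gaussian with variance proxy $2\gamma^2$. The maximal inequality and a union bound show that a given client ever abstains with probability at most $\frac43(2+2b)e^{-\Lambda}\le6be^{-\Lambda}$.

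Now condition on the past, without the records. By (1), $\mathbb E[y_j\mid\text{past},u_j]=\mathbb E_P[z(x)]/\bar L_j$. Since $\mathbb E\,uu^\top$ is the identity,
$$\big\|\mathbb E[y_ju_j\mid\text{past}]-\gamma\bar\Phi_t/\bar L_j\big\|\le3\gamma D\,\mathbb P(\text{abstention at }j\mid\text{past}).$$
The centered vectors are martingale differences with second moment at most $D$. The left side of (4) therefore has expectation at most $n\sqrt{ND}+18nN\gamma Dbe^{-\Lambda}\le2n\sqrt{ND}$, and Markov's inequality applies.

*The error on the three events.* By Event 2, each expelled group has a Byzantine majority. Thus at most $B$ normal clients are expelled, and the server does not abort. For $t\le k$, the replies used in $U_t^k$ are the normal replies of stage $t$, with the first set below added and the other three removed.

- $\mathcal J_1$ is the set of Byzantine replies that are eventually accepted. A client's accepted replies are those delivered by the last Step 2 that it survived. For a fixed $v$, fewer than $2m$ survivors of each Step 2 have sum at least $\theta$. Applying Event 1 to these at most $2mn$ exceptional clients gives $\|\mathcal J_1\|\le\theta B+4\sqrt\Lambda(2mnb+m)$.
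- $\mathcal J_2$ is the set of never-accepted replies of expelled normal clients. For each client, this is a difference of two initial segments. Event 2 for $v$ and $-v$, with Event 1 for the exceptions, gives $\|\mathcal J_2\|\le2\theta B+4\sqrt\Lambda(2mb+m)$.
- $\mathcal J_3$ is the set of the other never-accepted normal replies. They are pending at the end, so $|\mathcal J_3|\le Q$.
- $\mathcal J_4^k$ is the set of replies from stages at most $k$ that are accepted after stage $k$. They are pending at the end of stage $k$, so $|\mathcal J_4^k|\le Q$.

Let $B_t$ count the requests of stage $t$ sent to Byzantine clients. Define
$$c_t=\frac1N\Big(B_t+\sum_{j\text{ normal},\,t(j)=t}\frac1{\bar L_j}\Big)\ge\frac34.$$
Then $\gamma N(U_t^k-c_t\bar\Phi_t)$ is the sum of the inner sum in (4), the vector $-\gamma B_t\bar\Phi_t$, and the signed stage-$t$ contributions of the four sets. Also $\sum_t\gamma B_t\|\bar\Phi_t\|\le\sqrt2\gamma bB\le\theta B$. Since $c_t\ge3/4$, the normalization in Step 3 gives
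$$\|\hat\varphi_t^k-\mathbb E_P\varphi_t\|\le2\|U_t^k-c_t\bar\Phi_t\|.$$

Let $\xi_t$ be $2/(\gamma N)$ times the norm of the part that does not involve $\mathcal J_3$ or $\mathcal J_4^k$. This part does not depend on $k$, and
$$\sum_t\xi_t\le\frac C{\gamma N}\big(n\sqrt{ND}+\theta B+\sqrt\Lambda\,mnb\big).$$
By Event 1, the remaining two sets contribute at most $16\sqrt\Lambda(Q+m)/(\gamma N)$ to (3). Substituting $N\ge bM/(16n)$ gives the stated $\xi$ and $s$. If nothing is pending at Step 2, those two sets are empty. ∎

## Appendix B. Proof of Theorem 1

Privacy follows from Proposition 1. Take $b=\max\{1,\lceil(2C_1\ell n\beta/\epsilon)^2\rceil\}$. We have $n=O(1/\Upsilon)$ in part (a) and $n=O(\ell/\Upsilon)$ in part (b), which gives the stated bounds on $b$ and $T$.

In both parts $\sqrt b=O(\ell^2/(\epsilon\Upsilon))$. If the constant in the hypothesis on $M$ is large enough, then Lemma 1 applies and $\zeta$ is an arbitrarily small multiple of $\epsilon\Upsilon/\ell^2$. In particular $s\le1$. The hypotheses on $\alpha$ give $\xi\le1/p$ in part (a) and $\xi\le\Upsilon/(16\ell)$ in part (b).

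Work on the event of Lemma 1. The true means of the previous queries of an epoch sum to $p\nabla F(w)$. Hence the error $e=\|g-\nabla F(w)\|$ at a move satisfies
$$e\le\frac1p\Big(1+\sum_{t\text{ in the epoch}}\xi_t\Big).\tag{5}$$

*Part (a).* Here $n=2p^2$, so (5) averages to at most $1/p+2\xi\le3/p$ over the $p^2$ moves. Smoothness gives
$$F(w')\le F(w)-\frac{\|\nabla F(w)\|-2e}p+\frac1{2p^2}.$$
Summing, the average of $\|\nabla F(w)\|$ is at most $1/p+6/p+1/(2p)\le8/p$. A random move therefore has $\|\nabla F(w)\|\le40/p\le\sqrt\Upsilon$ with probability at least $0.8$, and $0.97\cdot0.8>2/3$.

For finite $\varkappa$, take $b=1$ instead, so that Step 1 lasts one iteration. Wait $\varkappa-1$ further iterations before Step 2. Nothing is then pending, so the same analysis applies with $T=n\varkappa$.

*Part (b).* Let $F^*$ be the minimum over the unit ball. Convexity and smoothness give
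$$F(w')-F^*\le\Big(1-\frac1{2p}\Big)(F(w)-F^*)+\frac ep+\frac1{2p^2}.$$
The initial gap is at most $1$. By (5), the final gap is at most $2/p+2\max e\le4/p+2n\xi/p$. This is at most $\Upsilon$, because $n/p\le4\ell$. ∎

## Appendix C. Two Facts about Private Clients

Fix a reference record $x_0$. For another record $x$, write $\lambda(h)=R(h\mid x)/R(h\mid x_0)$.

**Lemma 2.** For every $(\epsilon,\delta)$-private rule there is a $(6\epsilon,0)$-private rule whose final history is within total variation distance $C\delta/\epsilon$ of the original, for every record and every strategy.

*Proof:* Fix $x$. Call a history *good* if $\lambda\in[e^{-2\epsilon},e^{2\epsilon}]$ on all its prefixes, and *bad* otherwise. If $E$ is the event that $\lambda$ first leaves this interval upward, then
$$\mathbb P_x(E)\le e^\epsilon\mathbb P_{x_0}(E)+\delta\le e^{-\epsilon}\mathbb P_x(E)+\delta.$$
The downward case is symmetric. So the final history is bad with probability at most $4\delta/\epsilon$ under either record.

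For a good $h$ and a request $q$, let $Y$ be the set of replies that keep the history good. Define
$$\eta(h,q)=\sum_{y\in Y}R(y\mid h,q,x_0)\big(\lambda(hqy)-\lambda(h)\big)
=\lambda(h)\big(R(Y^c\mid h,q,x_0)-R(Y^c\mid h,q,x)\big).$$
Start from $\lambda'=1$ and set
$$\lambda'(hqy)=\lambda'(h)+\big(\lambda(hqy)-\lambda(h)\big)\mathbf 1_{y\in Y}-\eta(h,q).$$
Use this update while $h$ is good and the sum of $|\eta|$, including the current term, is at most $\epsilon/20$. Afterwards keep $\lambda'$ constant.

Under $x_0$, $\lambda'$ is a martingale. It is always within $\epsilon/20$ of the value of $\lambda$ at some good history, so it lies in $[e^{-3\epsilon},e^{3\epsilon}]$. Hence $R'(h\mid x)=R(h\mid x_0)\lambda'(h)$ defines a $(6\epsilon,0)$-private rule.

Let $W$ be the sum of $|\eta|$ over all good prefixes. The second formula for $\eta$ gives
$$\mathbb E_{x_0}W\le e^{2\epsilon}\mathbb P_{x_0}(\text{bad})+\mathbb P_x(\text{bad}).$$
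On a good final history, $|\lambda-\lambda'|\le W$ if $W\le\epsilon/20$, and $|\lambda-\lambda'|\le21\epsilon\le420W$ otherwise. The distance is thus at most $\mathbb P_x(\text{bad})+420\,\mathbb E_{x_0}W\le C\delta/\epsilon$. ∎

For a request $q$ at history $h$, let $\tau(x)$ be the total variation distance between $R(\cdot\mid h,q,x)$ and $R(\cdot\mid h,q,x_0)$.

**Lemma 3.** Fix $x$ and a normal $(6\epsilon,0)$-private client. Whatever its actual record and the adversary, $\mathbb E\sum\tau(x)\le C\epsilon\sqrt b$, where the sum runs over its requests.

*Proof:* At the cost of a factor $e^6$, assume that the actual record is $x_0$. Then $\lambda$ is a martingale in $[e^{-6\epsilon},e^{6\epsilon}]$, so its squared increments have expected sum at most $(e^{6\epsilon}-1)^2$. The conditional mean of its absolute increment is $2\lambda\tau(x)\ge2e^{-6}\tau(x)$. Apply the Cauchy–Schwarz inequality to the at most $b$ increments. ∎

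## Appendix D. The Hard Instance

Let $K\ge4$, $J\ge1$ and, from now on, $n=JK$. A secret $\sigma\in\{\pm1\}^n$ is divided into $J$ consecutive *blocks* of length $K$. Put $\sigma_t=1$ for $t\le0$, and define the *address* $a_t=(\sigma_{t-1},\dots,\sigma_{t-K+1})$.

A record $x=(\nu,G)$ consists of a residue $\nu$ modulo $K$ and a table of signs $G_{t,a}$. The table is indexed by $1\le t\le n$ with $t\equiv\nu$ and by $a\in\{\pm1\}^{K-1}$. For $0\le j\le J$, the distribution $P_j$ draws $\nu$ uniformly and sets $G_{t,a_t}=\sigma_t$ for $t\le jK$. All other entries are independent fair signs. Thus $P_j$ depends only on the first $j$ blocks. The true distribution is $P_J$.

**Lemma 4.** Let $1\le j\le J$. Fix the first $j-1$ blocks, and let the others be uniform. Then:

(i) $P_j\le2P_{j-1}$ for every $\sigma$;

(ii) $\mathbb E_\sigma P_J=P_{j-1}$;

(iii) every fixed function $\phi$ with $|\phi|\le1$ satisfies $\mathbb E_\sigma|\mathbb E_{P_J}\phi-\mathbb E_{P_j}\phi|\le2^{-(K-1)/2}$.

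*Proof:* Condition on $\nu$. Let $t_0\equiv\nu$ be the index in block $j$, and let $I$ be the set of later indices congruent to $\nu$. The relevant densities are
$$\frac{dP_j}{dP_{j-1}}=1+\sigma_{t_0}G_{t_0,a_{t_0}},\qquad
\frac{dP_J}{dP_j}=\prod_{t\in I}(1+\sigma_tG_{t,a_t}).$$
This gives (i). The pairs $(a_t,\sigma_t)$ for $t\in I\cup\{t_0\}$ use disjoint coordinates of $\sigma$. Those with $t\in I$ are uniform, and $\sigma_{t_0}$ is uniform given $a_{t_0}$. Averaging gives (ii).

For (iii), also fix $(a_{t_0},\sigma_{t_0})$. The difference of expectations is
$$\sum_{\emptyset\ne A\subseteq I}\Big(\prod_{t\in A}\sigma_t\Big)\,\mathbb E_{P_j}\Big[\phi\prod_{t\in A}G_{t,a_t}\Big].$$
Cross terms vanish in its mean square. Each nonconstant monomial appears with probability at most $2^{-(K-1)}$, and these monomials are orthonormal under $P_j$. By Bessel's inequality, the mean square is at most $2^{-(K-1)}$. ∎

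**Lemma 5.** There is a loss on $\mathbb R^n$, independent of $\sigma$ and satisfying Assumption 1, with the following properties under $P_J$. First, $F(0)-\inf F\le1$. Second, $\|\nabla F(w)\|^2\le1/(6400K^4n)$ implies $\operatorname{sign}(w_t)=\sigma_t$ for all $t$.

*Proof:* Let $H(z)=\sqrt{1+z^2}$ and $\psi=H'$. Let $\Gamma(z)$ equal $0$ for $z\le0$, $12z^2-16z^3$ on $[0,1/2]$, and $1$ for $z\ge1/2$. Then $0\le\Gamma'\le3$, and $\Gamma'$ is $24$-Lipschitz. With $w_t=1$ for $t\le0$, define
$$f_0(w;x)=\sum_{t=1}^nH(w_t)-K\sum_{t\equiv\nu}\sum_aG_{t,a}\,\psi(w_t)\prod_{r=1}^{K-1}\Gamma\big(a(r)\,w_{t-r}\big),$$
where $a(r)$ is the $r$th entry of $a$.

For each $t$, the sum over $a$ is continuously differentiable, and on each orthant at most one address contributes to it. Its first partial derivatives are at most $3$ in absolute value. Its second partial derivatives are at most $24$ in absolute value, almost everywhere. Different $t\equiv\nu$ involve disjoint sets of at most $K$ coordinates. Hence $\|\nabla f_0\|\le4K\sqrt n$, and $\nabla f_0$ is $25K^2$-Lipschitz.

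Writing $z_t=\sigma_tw_t$, the mean of $f_0$ is
$$F_0=\sum_{t=1}^n\Big(H(z_t)-\psi(z_t)\prod_{r=1}^{K-1}\Gamma(z_{t-r})\Big).$$
Thus $F_0\ge0$ and $F_0(0)=n$. For some weights $\omega_{t,r}\in[0,1]$,
$$\frac{\partial F_0}{\partial z_t}=\psi(z_t)-\psi'(z_t)\prod_{r=1}^{K-1}\Gamma(z_{t-r})-\Gamma'(z_t)\sum_{1\le r<K,\ t+r\le n}\omega_{t,r}\,\psi(z_{t+r}).$$

Suppose that $\|\nabla F_0\|\le1/(16K)$. If $z_t\le0$, this derivative is at most $\psi(z_t)$. So $\psi(z_t)\ge-1/(16K)$ for every $t$, and in particular $z_t>-1/2$. If there were a first index $t$ with $z_t<1/2$, its derivative would be at most
$$\psi(1/2)-\psi'(1/2)+3/16<-1/16,$$
a contradiction. Hence $z_t\ge1/2$ for all $t$.

The loss $f(w;x)=n^{-1}f_0\big(\sqrt n\,w/(5K);x\big)$ now has all the stated properties. ∎

## Appendix E. Proof of Theorem 2

Replace the clients' rules one at a time using Lemma 2. Against any fixed adversary, this changes the execution by at most $CM\delta/\epsilon\le0.01$ in total variation. We may therefore assume $(6\epsilon,0)$-privacy and success probability at least $0.65$.

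### Part (a)

Take $K=\lceil C_2\ell\rceil$ for a large constant $C_2$, and $J=\lfloor1/(6400K^5\Upsilon)\rfloor$. If $J=0$, then (2) is trivial. Otherwise $n=JK\le d$, and we use Lemma 5 on the first $n$ coordinates. Draw $\sigma$ uniformly. A successful output determines $\sigma$.

*Step 1: the scheduler.* For a request $q$ at history $h$, define
$$r_j(y)=\frac{R(hqy\mid P_j)}{R(h\mid P_j)},\qquad\mu_j(y)=\min_{\text{values of block }j}r_j(y).$$
Note that $\mu_j$ depends on $\sigma$ only through the first $j-1$ blocks. By (1), the true conditional law of the reply is $r_J$.

The scheduler works in phases $j=1,\dots,J$. In phase $j$, it *passes* a reply $y$ with probability $\mu_j(y)/r_j(y)$ and otherwise *holds* it. Passed replies are delivered in the same iteration. At the end of an iteration, the phase is completed if more than $Q$ replies are held or if it has lasted $\varkappa$ iterations. All held replies are then delivered at once. After phase $J$, every reply is passed.

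This scheduler is admissible. If it holds $Z$ replies in total, the number of completed phases is at most
$$\min\Big\{T,\ \frac T\varkappa+\frac Z{Q+1}\Big\}.\tag{6}$$

*Step 2: an ideal execution.* In the ideal execution, replies in phase $j$ are drawn from $r_j$ instead of $r_J$. The *view* during phase $j$ consists of:

- the first $j-1$ blocks, the server's coins, and the execution in earlier phases;
- the requests and passed replies of the current phase;
- the identities of the clients whose replies are held.

We claim that blocks $j,\dots,J$ are uniform given the view. This holds when phase $j$ begins, because earlier phases use only earlier blocks. During the phase, each request is determined by the view. Its recipient has no pending reply, so the recipient's whole history is in the view. The next observation is "$y$ passed" with probability $\mu_j(y)$, or "held" with probability $1-\sum_y\mu_j(y)$. These probabilities are determined by the view, which proves the claim by induction.

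*Step 3: the two executions are close.* Put $\lambda_h(x)=R(h\mid x)/R(h\mid x_0)\in[e^{-6},e^6]$. Then
$$r_j(y)=R(y\mid h,q,x_0)\,\frac{\mathbb E_{P_j}\lambda_{hqy}}{\mathbb E_{P_j}\lambda_h}.$$
Condition on the view in the ideal execution, and apply Lemma 4(iii) to the numerator and the denominator. The expected total variation distance between $r_j$ and $r_J$ is at most $C2^{-K/2}$.

There are at most $bM\le M^2$ requests. Couple the two executions, with the same $\sigma$, until their first differing reply. For large $C_2$, their distance is at most
$$CM^22^{-K/2}\le1/(100M^2).\tag{7}$$

*Step 4: few replies are held.* By privacy and Lemma 4(i), the posterior of a record under $P_j$ is at most $2e^6P_{j-1}$. For every value of block $j$, therefore,
$$r_j(y)\ge R(y\mid h,q,x_0)-2e^6\,\mathbb E_{x\sim P_{j-1}}\big(R(y\mid h,q,x_0)-R(y\mid h,q,x)\big)_+.$$
The right side does not depend on block $j$, so it also bounds $\mu_j(y)$ from below. Summing over $y$, the reply is held with probability at most $2e^6\,\mathbb E_{P_{j-1}}\tau(x)$.

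By Step 2 and Lemma 4(ii), $\mathbb E_{P_{j-1}}\tau(x)$ is the conditional expectation of $\mathbb E_{P_J}\tau(x)$ given the view. Using (7) and $0\le\tau\le1$, we obtain
$$\mathbb E_{\rm ideal}Z\le C\,\mathbb E_{\rm ideal}\sum_{\rm requests}\mathbb E_{P_J}\tau(x)
\le C\Big(1+\mathbb E_{\rm real}\sum_{\rm requests}\mathbb E_{P_J}\tau(x)\Big).$$
In the last expression, $x$ is an extra record that is independent of the execution given $\sigma$. Fix $\sigma$ and $x$, and apply Lemma 3 to each client. This yields
$$\mathbb E_{\rm ideal}Z\le C(1+M\epsilon\sqrt b).\tag{8}$$

*Step 5: counting phases.* The ideal execution succeeds with probability at least $0.64$. If phase $J$ is not completed, the output is a function of the view. It then identifies the last block with probability at most $2^{-K}\le1/16$. So all $J$ phases are completed with probability greater than $1/2$. By (6) and (8),
$$J\le T\qquad\text{and}\qquad\frac J2\le\frac T\varkappa+C\Big(1+\frac{\epsilon\sqrt b}\beta\Big).$$
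Since $J+1\ge1/(6400K^5\Upsilon)$, this proves (2).

### Part (b)

Assume $\beta>0$. Let $x\in\{\pm1\}$ have mean $\pm\Delta$ under $P_\pm$, where $\Delta\le1/2$, and take $f(w;x)=xw_1$. If $\Upsilon<\Delta$, a successful output determines the sign of the mean.

Let $r_\pm$ be the two conditional reply laws. Use a single phase of the scheduler above, with $\mu=\min\{r_+,r_-\}$. Until more than $Q$ replies are held, the server's observations have the same law under $P_+$ and $P_-$.

The two posterior log-odds of $x=1$ differ by $2\ln\frac{1+\Delta}{1-\Delta}$, so the posterior probabilities differ by at most $2\Delta$. With $x_0=-1$, a reply is therefore held with probability at most $2\Delta\tau(1)$. Lemma 3 gives $\mathbb EZ\le C\Delta M\epsilon\sqrt b$.

For $\Delta=c\min\{1,\beta/(\epsilon\sqrt b)\}$, Markov's inequality gives $\mathbb P(Z>Q)\le0.1$. The output laws are then within distance $0.1$, whereas success under both distributions requires distance at least $0.3$. Hence $\Upsilon\ge\Delta$.

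### Part (c)

Assume $\alpha>0$. Use $P_\pm$ with $\Delta=\min\{1,\alpha/(60\epsilon)\}$, and deliver every reply immediately. For each client, write $R(h\mid\pm1)=\bar R(h)\pm\tilde R(h)$. Privacy gives $|\tilde R|\le\tanh(3\epsilon)\bar R\le3\epsilon\bar R$.

Put $\pi=\alpha/20$ and $\omega=(1-\pi)\Delta/\pi\le1/(3\epsilon)$. The functions $\bar R\mp\omega\tilde R$ are nonnegative, equal $1$ on the empty history, and are consistent under summing over the last reply. They therefore define reply rules.

Under $P_\pm$, corrupt each client independently with probability $\pi$, and let it use $\bar R\mp\omega\tilde R$. Its history then has weight
$$(1-\pi)(\bar R\pm\Delta\tilde R)+\pi(\bar R\mp\omega\tilde R)=\bar R$$
in both cases. More than $B$ clients are selected with probability at most $1/20$, and in that event the adversary corrupts nobody. The output laws are again within distance $0.1$, so the protocol cannot determine the sign with the required probability.

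The loss $xw_1$ gives $\Upsilon\ge\Delta$ for the convex task. For the nonconvex task, take $f(w;x)=H(w_1-x)$. The derivative of its mean is increasing in $w_1$ and equals $\mp\Delta/\sqrt2$ at $0$. Any point with $\|\nabla F\|^2<\Delta^2/2$ thus determines the sign, so $\Upsilon\ge\Delta^2/2$. ∎
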